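# Counting the Polytopes in a Polytope-Basis Cover through the Margin of the Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

A polytope-basis cover, introduced by Lee, Mammadov and Ye, classifies a dataset by a signed vote of convex polytopes. We ask how many polytopes can be needed when the data lie in the unit ball and the two classes are more than $\gamma$ apart. Over all dimensions, the answer is exactly $\lceil\gamma^{-2}\rceil$. Our main result is that four dimensions already force this rate: an explicit dataset of twisted sheets in $\mathbb R^4$ needs order $\gamma^{-2}/\log^2(1/\gamma)$ polytopes. From dimension six on, the logarithms disappear. In the plane the quadratic law fails, since $O(\gamma^{-7/4}\log^{3/2}(1/\gamma))$ polytopes always suffice, although nested covers can need order $\gamma^{-2}$. Dimension three is the only one in which we do not decide whether the exponent is $2$.

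## 1. Introduction

Lee et al. (2024) describe the geometry of a dataset by a *polytope-basis cover*. Every polytope votes $+1$ or $-1$ on the points it contains, and a point is classified as positive when its total is positive. They convert such a cover into a three-layer ReLU network with one second-layer neuron per polytope. They also find that two polytopes suffice for each class of MNIST, Fashion-MNIST and CIFAR10.

Their bounds on the number of polytopes assume a simplicial or prismatic structure, and their sequential search algorithm has no termination guarantee. A finite dataset rarely comes with such a structure, but it always has a margin. This suggests a question: *How many polytopes can a dataset require, if we know only the distance between its classes?*

Covering one class cell by cell gives a bound of order $\gamma^{-d}$ in $\mathbb R^d$. Taking convex hulls of the two classes alternately reduces this to $\gamma^{-2}$. The difficulty is to decide whether general covers can do better. Their polytopes may have any number of faces, and their votes may cancel in any pattern.

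Our contributions are as follows.

- **The exact dimension-free count.** The worst case over all dimensions is $\lceil\gamma^{-2}\rceil$ polytopes (Theorem 3.1).
- **Quadratic lower bounds in fixed dimension.** The exponent $2$ is attained in $\mathbb R^4$ (Theorem 3.3), and the order $\gamma^{-2}$ is attained in $\mathbb R^6$ (Theorem 3.4).
- **Smaller covers in the plane.** In $\mathbb R^2$, general covers improve on the worst case of nested covers by a power of $\gamma$ (Proposition 3.5 and Theorem 3.6).

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\gamma^{-1}$ | $\gamma^{-1}$ |
| $2$ | $\gamma^{-7/5}$ | $\gamma^{-7/4}\log^{3/2}(1/\gamma)$ |
| $3$ | $\gamma^{-5/3}$ | $\gamma^{-2}$ |
| $4$ | $\gamma^{-2}/\log^2(1/\gamma)$ | $\gamma^{-2}$ |
| $5$ | $\gamma^{-2}/\log(1/\gamma)$ | $\gamma^{-2}$ |
| $\ge6$ | $\gamma^{-2}$ | $\gamma^{-2}$ |

*Table 1. The worst-case number of polytopes at margin $\gamma$, up to absolute constants.*

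## 2. Preliminaries

**Notation.** A dataset is a finite set $\mathcal X=\mathcal X_+\cup\mathcal X_-\subset\mathbb R^d$ with two disjoint classes, and $y(x)=\pm1$ is the label of $x$. The Euclidean norm is $|\cdot|$, and $u_+=\max\{u,0\}$. We write $A\lesssim B$ or $A=O(B)$ when the implied constant depends only on $d$. Polytopes need not be full-dimensional.

**Definition 2.1** (Lee et al., 2024, Definition 3.2). Convex polytopes $C_1,\dots,C_k$ with signs $a_i\in\{\pm1\}$ form a *polytope-basis cover* of $\mathcal X$ if the vote $F=\sum_i a_i\mathbb 1_{C_i}$ satisfies
$$F\ge1\ \text{ on }\mathcal X_+,\qquad F\le0\ \text{ on }\mathcal X_-.$$

We call a cover *nested* if $C_1\supset C_2\supset\cdots$ and $a_i=(-1)^{i-1}$.

**Definition 2.2.** A dataset is *$\gamma$-separated* if it lies in the closed unit ball and points with opposite labels are more than $\gamma$ apart. Let $K_d(\gamma)$ be the least $k$ such that every $\gamma$-separated dataset in $\mathbb R^d$ has a cover with at most $k$ polytopes.

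Replacing a convex set $C$ by $\operatorname{conv}(C\cap\mathcal X)$ changes no vote on $\mathcal X$. We may therefore build covers from arbitrary convex sets. In lower bounds, we may assume that all polytopes lie in $\operatorname{conv}\mathcal X$.

Clearly $K_d(\gamma)$ is nondecreasing in $d$. On the line it has order $1/\gamma$: one interval per run of positive points suffices, and an interval accounts for at most two changes of label.

## 3. Main Contributions

We first determine the worst case over all dimensions and ask how small a dimension realizes it. We then turn to the plane. Earlier work is discussed in Appendix A.

### 3.1. Margin-Dependent Bounds on the Number of Polytopes

The following procedure is the nested cavity rule of Inselberg and Avidan (2000). It is also the scheme behind Algorithm 4 of Lee et al., with exact convex hulls in place of trained networks.

> **Algorithm 1** (Alternating hulls)
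>
> Set $S_1=\mathcal X_+$ and $j=1$. While $S_j\ne\emptyset$:
> 1. Output $C_j=\operatorname{conv}S_j$ with sign $(-1)^{j-1}$.
> 2. Let $S_{j+1}$ be the set of data points in $C_j$ with label $(-1)^j$, and increase $j$ by one.

**Theorem 3.1.** *Let $0<\gamma\le1$. On every $\gamma$-separated dataset, Algorithm 1 returns a nested cover with at most $\lceil\gamma^{-2}\rceil$ polytopes. Conversely, for all $d$ sufficiently large in terms of $\gamma$,*
$$K_d(\gamma)=\lceil\gamma^{-2}\rceil .$$

The proof is in Appendix B.1. The upper bound follows from a familiar argument about shrinking radii. The converse shows that, in the worst case, giving up nesting does not save even one polytope.

By Theorem 3.4 of Lee et al., a second hidden layer of width $\lceil\gamma^{-2}\rceil$ is thus enough for their construction, whatever the dimension or topology of the data. Our lower bounds apply to the second hidden width of the networks in their Theorem 3.7, since those networks define covers. They are not lower bounds for unrestricted ReLU networks.

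**Remark 3.2.** The choice of norm matters. The same construction gives datasets in cubes $[0,1]^d$ whose classes are at $\ell_\infty$ distance greater than $1/2$ and which need arbitrarily many polytopes.

The extremal dataset in Theorem 3.1 has dimension exponential in $\gamma^{-2}$. Our main theorem reaches the same exponent in dimension four.

**Theorem 3.3.** *For all sufficiently small $\gamma$,*
$$K_4(\gamma)\gtrsim\frac{\gamma^{-2}}{\log^2(1/\gamma)} .$$

*Proof sketch.* Let $n$ have order $1/\gamma$, and write points of $[0,n]^4$ as $(x,t,z)$ with $x\in\mathbb R^2$. Take $n$ slabs, one near each level $t=j$. Fill slab $j$ with parallel sheets $z=\theta_j\cdot x+s$, $s\in\mathbb Z$, of alternating labels. Each slab alone needs order $n$ polytopes, and we show that different slabs can hardly share them.

A polytope correlates with the labels in slab $j$ only through its caps parallel to the sheets. We choose well-separated slopes $\theta_j$ whose first coordinate is $j/n$, so that the sheets twist as $t$ increases. Because of this twist, the caps of any one polytope can be translated into a common rectangle with little overlap. This bounds their total area. Consequently, one polytope has correlation $O(n^2\log^2n)$ with the labels, while a cover needs total correlation of order $n^4$. Appendix B.2 gives the details. $\square$

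Random labels give the remaining lower bounds in Table 1.

**Theorem 3.4.** *For all sufficiently small $\gamma$,*
$$K_2(\gamma)\gtrsim\gamma^{-7/5},\qquad K_3(\gamma)\gtrsim\gamma^{-5/3},\qquad K_5(\gamma)\gtrsim\frac{\gamma^{-2}}{\log(1/\gamma)},\qquad K_6(\gamma)\gtrsim\gamma^{-2}.$$

The proof is in Appendix B.3. Together with Theorem 3.1, it shows that raising the dimension beyond six changes the worst case by at most an absolute constant factor.

### 3.2. Polytope-Basis Covers in the Plane

For nested covers, the quadratic law already holds in two dimensions.

**Proposition 3.5.** *Algorithm 1 uses the fewest polytopes among nested covers. For $\gamma\le1/3$, there is a $\gamma$-separated planar dataset on which it uses at least $\lfloor1/\gamma\rfloor^2/\pi^2$ polytopes.*

The proof is in Appendix B.4. General covers avoid this cost on every planar dataset.

**Theorem 3.6.** *For all sufficiently small $\gamma$,*
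$$K_2(\gamma)\lesssim\gamma^{-7/4}\log^{3/2}(1/\gamma).$$

*Proof sketch.* Rescale so that the margin is a constant and the radius is $n$. As in tomography, we reconstruct the labels from signed lenses of length about $\sqrt n$ and thickness one. A single lens may cross both classes many times, but the errors cancel in the sum. Lenses suitably spaced along a circle of radius $n$ together form the difference of just two convex sets, which gives the saving. Appendix B.5 gives the details. $\square$

## 4. Conclusion

The margin alone controls the number of polytopes in a polytope-basis cover. The worst-case exponent is $2$ in every dimension $d\ge4$, so alternating convex hulls are worst-case optimal there up to logarithms. In the plane, cancellation between overlapping polytopes lowers the exponent.

**Limitations and future work.** We do not determine the exponent for $d=2$ or $d=3$, and we do not know whether the logarithms for $d=4,5$ are needed. We also leave the number of faces unrestricted. The trade-off between faces and polytopes remains to be studied.

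# Appendix

## A. Related Works

**Classification by convex sets.** Nested hull classifiers were proposed by Inselberg and Avidan (2000) and evaluated by Mustafa and Yousef (2019). Gottlieb et al. (2018) and Patel and Vempala (2026) study learning with a margin when one class lies in a single polyhedron. We assume no such structure.

**Convex layers.** The closest quantitative work concerns peeling an unlabeled point set. Ambrus et al. (2021) use concentric balls to show that evenly distributed sets with spacing $\delta$ have $O(\delta^{-2})$ convex layers. They also construct sets with order $\delta^{-2+2^{1-d}}$ layers. Yan (2026) studies integer grids. Lower bounds for peeling do not apply to overlapping signed polytopes. For those, a counting argument based on the vertex bound for lattice polytopes (Andrews, 1963) gives the exponent $2d/(d+1)$, which stays below $2$ in every dimension.

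**Geometry of Banach spaces.** The argument for the upper bound in Theorem 3.1 is standard in the study of dentability, and we do not claim it as new. Our matching dataset is a finite adaptation of the weakly null trees used for the Szlenk index. See Lancien (2006) for both topics. Cepedello Boiso (1998) studies the related approximation by differences of convex functions.

**Our contributions.** To our knowledge, the margin-dependent lower bounds for general covers and the subquadratic planar construction are new. The translation in Lemma B.3 adapts the parametrization of monotone maps by Minty (1962). Theorem 3.4 combines chaining (Dudley, 1967) with the entropy bound of Bronshtein (1976). The first step of Theorem 3.6 is filtered back-projection (Natterer, 1986).

## B. Proofs

### B.1. Proof of Theorem 3.1

#### B.1.1. The upper bound

The hulls are nested, because $S_{j+1}\subset C_j$. Let $r_j$ be the largest norm in $S_j$. Every $x\in S_{j+1}$ is a convex combination $\sum_i\lambda_ix_i$ of points $x_i\in S_j$, all of the opposite label. Hence
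$$r_j^2\ge\sum_i\lambda_i|x_i|^2=|x|^2+\sum_i\lambda_i|x_i-x|^2>|x|^2+\gamma^2 .$$
If $k$ hulls are produced, then $(k-1)\gamma^2<1$, so $k\le\lceil\gamma^{-2}\rceil$.

A data point outside $C_1$ is negative and has vote $0$. If $C_j$ is the last hull containing a data point $x$, then $x\notin S_{j+1}$, so $y(x)=(-1)^{j-1}$. Its vote is $1$ for odd $j$ and $0$ for even $j$, as required. $\square$

#### B.1.2. The lower bound

Let $D=\lceil\gamma^{-2}\rceil-1$, so that $D\gamma^2<1$. Choose $\beta,\eta>0$ and a positive integer $h$ such that
$$\beta-2\eta>\gamma,\qquad\beta\sqrt D+\eta\le1,\qquad D\beta/\sqrt h\le\eta .$$
Let $d=D+h2^D$. For $S\subset\{1,\dots,d\}$ with $|S|\le D$, define a finite set $Y_S\subset\mathbb R^d$ by downward induction. If $|S|=D$, let $Y_S=\{\beta\mathbb 1_S\}$. Otherwise, let $Y_S$ consist of all averages
$$\frac1h\sum_{i\in I}x_i,\qquad |I|=h,\quad I\cap S=\emptyset,\quad x_i\in Y_{S\cup\{i\}} .$$
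Give $Y_S$ the label $(-1)^{D-|S|}$.

Since $|\beta\mathbb 1_I/h|=\beta/\sqrt h$, induction shows that $Y_S$ lies within $(D-|S|)\beta/\sqrt h\le\eta$ of $\beta\mathbb 1_S$. These centers are at least $\beta$ apart and have norm at most $\beta\sqrt D$. The union of the sets $Y_S$ is therefore $\gamma$-separated.

Suppose it has a cover with $k\le D$ polytopes. Call $\{i:x\in C_i\}$ the *type* of $x$. We claim that each $Y_S$ contains a point whose type has at least $D-|S|+1$ elements.

For $|S|=D$, the point is positive, so its type is nonempty. For $|S|<D$, choose such a point in each $Y_{S\cup\{i\}}$ with $i\notin S$. There are at least $h2^D$ indices $i$, so $h$ of the chosen points have the same type. Their average lies in $Y_S$, and by convexity its type contains theirs. The inclusion is strict because the labels differ. This proves the claim, and $S=\emptyset$ gives the contradiction $k\ge D+1$.

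For Remark 3.2, take any $D$, $\beta=1$ and $h>4D$. Then $Y_S\subset[0,1]^d$ lies within $D/h<1/4$ of $\mathbb 1_S$ in the $\ell_\infty$ norm, and the argument with types is unchanged. $\square$

### B.2. Proof of Theorem 3.3

**STEP 1. The dataset.** Let $n=m^2$ be the largest square not exceeding $1/(3\gamma)$. Write points of $B=[0,n]^4$ as $(x,t,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$. For $0\le j<n$, put
$$\theta_j=\Big(\frac jn,\ \frac{j\bmod m}{m}\Big)\in[0,1]^2 .$$
For $j\ne j'$ we have $|\theta_j-\theta_{j'}|\ge1/m$. This follows from the second coordinate if $j\not\equiv j'\pmod m$, and from the first otherwise.

For $s\in\mathbb Z$, give the label $(-1)^s$ to the sheet
$$\{(x,t,z)\in B:\ j\le t\le j+\tfrac12,\ z=\theta_j\cdot x+s\}.$$
Distinct sheets are at least $1/2$ apart, and $B$ has circumradius $n$. Every finite subset of the sheets is thus $\gamma$-separated after centering and scaling by $1/n$.

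Let $q=\lceil\log_2n\rceil$ and $T=4(q+2)$. Let $w$ be the convolution of $q+2$ uniform densities on $[0,2/T]$. It is a $C^q$ probability density supported in $[0,\frac12]$. The derivative of each factor is a measure of total mass $T$ in absolute value, so
$$\|w^{(i)}\|_1\le T^i\qquad(0\le i\le q).$$
Give each sheet in slab $j$ the measure $w(t-j)\,dx\,dt$. Let $\mu_+$ and $\mu_-$ be the sums of these measures over positive and negative sheets. Each line in the $z$-direction through a slab of $B$ meets at least $n/3$ positive sheets, so $\mu_+(B)\ge n^4/3$.

We will prove that every polytope $C\subset B$ satisfies
$$|\mu_+(C)-\mu_-(C)|\lesssim n^2\log^2n.\tag{1}$$

To deduce the theorem, divide the $(x,t)$-domain $[0,n]^2\times[j,j+\frac12]$ into cubes of side $\varepsilon$. On each sheet, take the points of $B$ above the centers of the cubes, and weight each point by the integral of $w(t-j)$ over its cube. This gives a finite dataset with weights $\mu'_\pm$.

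A polytope meets a sheet in a convex set, and only cubes meeting the boundary of its projection create an error. By Lemma C.1, for small $\varepsilon$ we have $|\mu'_\pm(C)-\mu_\pm(C)|\le1$ for all polytopes $C\subset B$. Any cover by $k$ such polytopes then satisfies
$$\frac{n^4}3-1\le\mu'_+(B)\le\int F\,d(\mu'_+-\mu'_-)\lesssim kn^2\log^2n,$$
which is the theorem. It remains to prove (1).

**STEP 2. Reduction to a convex function.** Write
$$C=\{(x,t,z):(x,t)\in\Omega,\ g(x,t)\le z\le g^+(x,t)\},$$
where $g$ is convex, $g^+$ is concave, and both are piecewise affine with values in $[0,n]$. Put $\psi(u)=(-1)^{\lceil u\rceil}$. For real $a\le b$,
$$\sum_{s\in\mathbb Z\cap[a,b]}(-1)^s=\tfrac12\psi(a)+\tfrac12\psi(-b).$$
Hence $\mu_+(C)-\mu_-(C)$ is the average of
$$J(g)=\sum_j\int_\Omega w(t-j)\,\psi\big(g(x,t)-\theta_j\cdot x\big)\,dx\,dt$$
and the same expression for the convex function $-g^+(-x,t)$ on the reflected domain.

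It suffices to bound $J(g)$ when $g$ is convex and piecewise affine, $\max g-\min g\le n$, and the projection $\Omega_0$ of $\Omega$ to the $x$-plane lies in an axis-parallel square of side $n$.

**STEP 3. Removing steep slopes.** Parts of the graph that are steep in $t$ cross the sheets quickly and contribute little.

**Lemma B.1.** *Let $T\le\tau\le\tau'$. If $u$ is continuous and piecewise affine on $[0,\frac12]$, with all slopes in $[\tau,\tau']$ or all slopes in $[-\tau',-\tau]$, then*
$$\Big|\int w(t)\,\psi(u(t))\,dt\Big|\le2\log\frac{\tau'}\tau+\frac1n .$$

*Proof.* Let $\psi_0=\psi$ and $\psi_{i+1}(a)=-\frac12\int_a^{a+1}\psi_i$. By induction, $\psi_i(a+1)=-\psi_i(a)$, $|\psi_i|\le2^{-i}$, and $\psi_{i+1}'=\psi_i$ almost everywhere.

Put $A_i=\int w^{(i)}\psi_i(u)$. Write $1=(1-|u'|/\tau')+|u'|/\tau'$ and integrate the second term by parts. Since $u'$ has constant sign, for $i<q$ we get
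$$|A_i|\le(T/2)^i(1-\tau/\tau')+|A_{i+1}|/T .$$
Also $|A_q|\le(T/2)^q$. Iterating gives $|A_0|\le2(1-\tau/\tau')+2^{-q}$, which implies the claim. $\square$

On $\Omega_0\times\mathbb R$, define
$$\hat g(x,t)=\min\{g(x,t')+T|t-t'|:(x,t')\in\Omega\}.$$
This function is convex, piecewise affine, and $T$-Lipschitz in $t$. Define $J(\hat g)$ by integrating over $\Omega_0\times\mathbb R$. We claim that
$$|J(g)-J(\hat g)|\lesssim n^2\log n.\tag{2}$$

Fix $x\in\Omega_0$, and let $[p_0,p_3]$ be the domain of $g(x,\cdot)$. Choose $p_0\le p_1\le p_2\le p_3$ so that its slopes are below $-T$ on $(p_0,p_1)$, in $[-T,T]$ on $(p_1,p_2)$, and above $T$ on $(p_2,p_3)$. Then $\hat g=g$ on $[p_1,p_2]$, while $\hat g$ has slope $-T$ to the left and $T$ to the right.

Set aside the intervals $[j,j+\frac12]$ that contain some $p_i$. Also set aside the first interval inside $(p_0,p_1)$ and the last one inside $(p_2,p_3)$. These contribute $O(1)$. The intervals inside $[p_1,p_2]$ contribute nothing to the difference.

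On each remaining interval, Lemma B.1 bounds the contribution of $\hat g$ by $1/n$. On such an interval, $g$ is either undefined or has slopes of absolute value between $T$ and $2n$. Indeed, a larger slope would make $g$ vary by more than $n$ on the next interval outward. The slopes are monotone in $t$, so the logarithms in Lemma B.1 sum to at most $\log(2n)$ on each side. The total for this $x$ is $O(\log n)$, and integration over $x$ proves (2).

**STEP 4. From correlations to caps.** Fix $v\in[0,\frac12]$, and define on $\Omega_0$
$$G_j(x)=\hat g(x,j+v)-\theta_j\cdot x,\qquad\alpha_j=\min G_j,\qquad E_j(h)=\{G_j\le\alpha_j+h\}.$$

**Lemma B.2.** *For every $j$,*
$$\Big|\int_{\Omega_0}\psi(G_j)\Big|\lesssim\sum_{h=1}^\infty\frac{\operatorname{area}E_j(h)}{h^2}.$$

*Proof.* Let $a_i=\operatorname{area}\{G_j\le\lceil\alpha_j\rceil+i-1\}$. Then $a_i=0$ for $i\le0$, and $a_i\le\operatorname{area}E_j(i)$ for $i\ge1$. The sequence $e_i=a_i-a_{i-1}$ has finite support, and
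$$\Big|\int\psi(G_j)\Big|=\Big|\sum_i(-1)^ie_i\Big|\le\frac12\sum_i|e_{i+1}-e_i|=\sum_i(e_{i+1}-e_i)_+ .$$
The terms $i=0,1$ are at most $a_1$ and $a_2$.

By the Brunn–Minkowski inequality, the nondecreasing sequence $r_i=\sqrt{a_i}$ is concave for $i\ge1$. So, for $i\ge2$,
$$\begin{aligned}e_{i+1}-e_i&=2r_i(r_{i+1}-2r_i+r_{i-1})+(r_{i+1}-r_i)^2+(r_i-r_{i-1})^2\\&\le2(r_i-r_{i-1})^2\le\frac{2a_i}{(i-1)^2}.\end{aligned}$$
Summing proves the lemma. $\square$

**STEP 5. Packing the caps.** This is where the twist is used.

**Lemma B.3.** *For $h\ge1$, we have $\sum_j\operatorname{area}E_j(h)\lesssim Tn^2h$.*

*Proof.* The function $t\mapsto\min_x(\hat g(x,t)-\theta_j\cdot x)$ is convex and $T$-Lipschitz. Let $\tau_j\in[-T,T]$ be a subgradient at $t=j+v$. Then
$$\hat g(x,t)\ge\alpha_j+\theta_j\cdot x+\tau_j(t-j-v)\qquad\text{on }\Omega_0\times\mathbb R .$$
For $x\in E_j(h)$ and $x'\in E_{j'}(h)$, it follows that
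$$\hat g(x',j'+v)-\hat g(x,j+v)\ge\theta_j\cdot(x'-x)+\tau_j(j'-j)-h .$$
Adding the symmetric inequality gives
$$(\theta_j-\theta_{j'})\cdot(x-x')+(\tau_j-\tau_{j'})(j-j')\ge-2h .$$
The first coordinate of $\theta_j-\theta_{j'}$ is $(j-j')/n$. With $\xi_j=(n\tau_j,0)$, the inequality therefore reads
$$(\theta_j-\theta_{j'})\cdot\big((x+\xi_j)-(x'+\xi_{j'})\big)\ge-2h.\tag{3}$$

Consider the translates $E_j(h)+\xi_j+n\theta_j$. If those with indices $j$ and $j'$ meet, then (3) gives $n|\theta_j-\theta_{j'}|^2\le2h$. The points $\sqrt n\,\theta_j$ are $1$-separated in the plane, so each point lies in $O(h)$ translates. All translates lie in one rectangle with sides $(2T+2)n$ and $2n$. Integrating over this rectangle proves the lemma. $\square$

Apply Lemma B.3 for $h\le n$, and use $\sum_j\operatorname{area}E_j(h)\le n^3$ for $h>n$. Lemma B.2 gives
$$\sum_j\Big|\int\psi(G_j)\Big|\lesssim\sum_{h\le n}\frac{Tn^2}h+\sum_{h>n}\frac{n^3}{h^2}\lesssim n^2\log^2n .$$
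Integrating against $w(v)\,dv$ bounds $|J(\hat g)|$ by the same quantity. Together with (2), this proves (1). $\square$

### B.3. Proof of Theorem 3.4

**STEP 1. The dataset.** Fix $d\in\{2,3,5,6\}$, and put $n=\lfloor1/(2\sqrt d\,\gamma)\rfloor$ and $N=n^d$. For $z\in\{0,\dots,n-1\}^d$, divide the cube $4z+[0,1]^d$ into subcubes of side $1/n$. Let $G_z$ be the set of their centers, and let $G'_z=G_z+(2,0,\dots,0)$.

Choose independent uniform signs $\sigma_z$. Label $G_z$ by $\sigma_z$ and $G'_z$ by $-\sigma_z$. The clusters lie in $B=[0,4n]^d$ and are more than $1$ apart, so the dataset is $\gamma$-separated after centering and scaling.

For a nonempty compact convex set $C\subset B$, define $u(C)\in[-1,1]^N$ by
$$u_z(C)=n^{-d}\big(\#(C\cap G_z)-\#(C\cap G'_z)\big).$$
Averaging the vote of a cover over $G_z$ and $G'_z$ shows that $v=\sum_ia_iu(C_i)$ satisfies
$$\sigma_zv_z\ge1\qquad\text{for all }z.\tag{4}$$

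**STEP 2. Chaining.** If $u_z(C)\ne0$, then the cube $4z+[0,4]^d$ meets $\partial C$. By Lemma C.1 applied to $B$, the vector $u(C)$ has $O(n^{d-1})$ nonzero coordinates.

Suppose $C$ and $C'$ are within Hausdorff distance $t\ge1/n$. A subcube whose center lies in exactly one of them is within $t+\sqrt d/n$ of $\partial C\cup\partial C'$. Lemma C.1 applied to the unit cubes gives $\|u(C)-u(C')\|_\infty\lesssim t$. Hence
$$\|u(C)-u(C')\|_2\lesssim tn^{(d-1)/2},\qquad\|u(C)-u(C')\|_1\lesssim tn^{d-1}.\tag{5}$$

For $0\le i\le L=\lfloor\log_2n\rfloor$, Proposition C.2 gives a $2^{-i}$-net of these convex sets whose size has logarithm $O((n2^i)^{(d-1)/2})$. Let $\pi_iC$ be a nearest element of this net, and put
$$b_i=n^{3(d-1)/4}\,2^{i(d-5)/4}.$$
The support bound, (5) and Proposition C.3(a) yield
$$\begin{aligned}\mathbb E\sup_C|\sigma\cdot u(\pi_0C)|&\lesssim b_0,\\ \mathbb E\sup_C|\sigma\cdot(u(\pi_iC)-u(\pi_{i-1}C))|&\lesssim b_i\qquad(1\le i\le L),\\ \sup_C\|u(C)-u(\pi_LC)\|_1&\lesssim n^{d-2}\lesssim b_L .\end{aligned}\tag{6}$$

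**STEP 3. Dimensions five and six.** By (6), some choice of signs satisfies $\sup_C|\sigma\cdot u(C)|\lesssim\sum_ib_i$. For this choice, (4) shows that a cover with $k$ polytopes has $N\lesssim k\sum_ib_i$. The sum is $O(n^3\log n)$ for $d=5$ and $O(n^4)$ for $d=6$. This proves both bounds.

**STEP 4. Dimensions two and three.** Choose $i$ with $2^i$ within a factor two of $n^{(d-1)/(d+3)}$, and put $R=n^{(d^2-1)/(d+3)}$. Then both $\sum_{j\ge i}b_j$ and the logarithm of the size of the $i$-th net are $O(R)$.

Let $V'$ be the set of signed sums of at most $k$ vectors $u(\pi_iC)$. Define $V''$ in the same way from the vectors $u(C)-u(\pi_iC)$. Both sets are finite, and the net bound and (6) give
$$\log\#V'\lesssim kR,\qquad\mathbb E\max_{v''\in V''}\sigma\cdot v''\lesssim kR .$$
Let $\phi(s)=\max\{-1,\min\{1,s\}\}$. For $v'\in V'$, put
$$Z(v')=\max_{v''\in V''}\sum_z\sigma_z\phi(v'_z+v''_z).$$

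Take $k=\lfloor cN/R\rfloor$ with a small constant $c>0$. Then $\#V'<e^{N/8}$, and Proposition C.3(b) gives $\mathbb EZ(v')\le N/2$. By Proposition C.3(c), the event $Z(v')=N$ has probability at most $e^{-N/8}$. Some choice of signs therefore has $Z(v')<N$ for all $v'\in V'$.

By (4), a cover with at most $k$ polytopes would give $Z(v')=N$ for some $v'$. Thus
$$K_d(\gamma)\gtrsim N/R=n^{(3d+1)/(d+3)},$$
which gives the exponents $7/5$ and $5/3$. $\square$

### B.4. Proof of Proposition 3.5

Let $P_1\supset P_2\supset\cdots$ be a nested cover, continued by empty sets. Clearly $P_1\supset C_1$. Suppose $P_j\supset C_j$. Data points in $P_j\setminus P_{j+1}$ have label $(-1)^{j-1}$, so $S_{j+1}\subset P_{j+1}$, and hence $C_{j+1}\subset P_{j+1}$. This proves minimality.

Let $m=\lfloor1/\gamma\rfloor$ and $\rho=\cos(\pi/m)$. For integers $0\le i\le m^2/\pi^2$, give the label $(-1)^i$ to
$$V_i=\{\rho^i(\cos\varphi,\sin\varphi):\varphi\in\pi(2\mathbb Z+i)/m\}.$$
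All radii satisfy $\rho^i\ge1-i\pi^2/(2m^2)\ge1/2$. Points with opposite labels differ in angle by at least $\pi/m$, so their distance is at least $\sin(\pi/(2m))>1/m\ge\gamma$.

The set $V_{i+1}$ consists of the edge midpoints of $\operatorname{conv}V_i$. Algorithm 1 therefore outputs every one of the polygons $\operatorname{conv}V_i$. $\square$

### B.5. Proof of Theorem 3.6

**STEP 1. Back-projection.** Fix a smooth even function $\chi$, supported in $[-1,1]$ and equal to $1$ near $0$. Put
$$\varphi(s)=\frac1{2\pi}\int_0^1\chi(\lambda)\cos(\lambda s)\,\lambda\,d\lambda .$$
Two integrations by parts give $|\varphi(s)|\lesssim(1+s^2)^{-1}$. For $t\in[0,1]$ and $z\in\mathbb R^2$, let $\rho_t(z)$ be the average of $\varphi(\theta\cdot z-t)$ over unit vectors $\theta$. In polar coordinates, one checks that
$$\rho_t(z)=\frac1{(2\pi)^2}\int_{\mathbb R^2}\chi(|\xi|)\cos(t|\xi|)\,e^{i\xi\cdot z}\,d\xi .$$
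The multiplier is smooth and compactly supported, uniformly in $t$. Hence $\int\rho_t=1$, and there is an absolute constant $A$ with $\int_{|z|>A}|\rho_t|\le1/8$ for all $t\in[0,1]$.

Scale the dataset by $n=2A/\gamma$. Extend $y$ to the plane by setting it to $\pm1$ on the $A$-neighborhood of $\mathcal X_\pm$ and to $0$ elsewhere. Let $\ell=\sqrt n$, and let $\Theta$ consist of $M=\lceil20\ell\rceil$ equally spaced unit vectors. For $|z|\le3\ell$,
$$\Big|\frac1M\sum_{\theta\in\Theta}\varphi(\theta\cdot z-t)-\rho_t(z)\Big|\lesssim2^{-M}.\tag{7}$$
To see this, expand $\cos(\lambda\,\theta\cdot z-\lambda t)$ to degree $M-1$ in $\theta\cdot z$. The polynomial has the same average over $\Theta$ as over the circle, and the remainder is at most $(3\ell)^M/M!\le2^{-M}$.

For centers $c\in\ell\mathbb Z^2$ with $|c|\le2n$ and for $\theta\in\Theta$, define
$$b_c(z)=1-\frac{|z-c|}\ell,\qquad h_{c,\theta}(s)=\frac1M\int_{|p-c|\le2\ell}y(p)\,\varphi(s-\theta\cdot p)\,dp .$$
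The function $h_{c,\theta}$ is integrable, and $|h_{c,\theta}|\le4\ell\|\varphi\|_1/M\lesssim1$.

Let $x$ be a data point with $b_c(x)>0$. For large $n$, the disc of radius $A$ about $x$ lies in the domain of integration, and $y$ is constant on it. By (7),
$$y(x)\sum_{\theta\in\Theta}h_{c,\theta}(\theta\cdot x-t)\ge\frac78-\frac18-O(\ell^22^{-M})\ge\frac12\qquad(0\le t\le1).$$

Define the *lens*
$$\Lambda(c,\theta,s)=\{z:s<\theta\cdot z\le s+b_c(z)\}.$$
It contains $z$ exactly when $s$ lies in the interval $I_{c,\theta}(z)=[\theta\cdot z-b_c(z)_+,\ \theta\cdot z)$. Every data point has $b_c(x)\ge1-1/\sqrt2>1/4$ for some $c$. Therefore
$$G(x):=\sum_{c,\theta}\int_{I_{c,\theta}(x)}h_{c,\theta}\qquad\text{satisfies}\qquad y(x)G(x)\ge\frac18.\tag{8}$$

**STEP 2. Rounding to unit votes.** Let $L=C_0\sqrt{M\log n}$ with a large constant $C_0$. For each $c$, $\theta$ and sign $\pm$, put
$$H(s)=L\int_{-\infty}^s(\pm h_{c,\theta})_+$$
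and draw an independent uniform $U\in(0,1)$. For each integer $i\ge0$ with $U+i<H(\infty)$, take the least $s$ with $H(s)=U+i$, and select $\Lambda(c,\theta,s)$ with that sign.

The number of selected offsets in a fixed interval has mean equal to the increment of $H$, and it is within $1$ of this mean. Every interval of length $2$ contains $O(L)$ offsets. Let $F$ be the signed sum of the indicators of the selected lenses.

Take a $(1/n)$-net of $O(n^4)$ points in the disc of radius $n$. Fix a net point $z$, and let $x$ be a data point with $|x-z|\le1/n$. Only the $O(1)$ centers with $|c-z|\le\ell+1$ matter at $x$. Each interval $I_{c,\theta}(x)$ lies between the intervals obtained by shrinking and enlarging $I_{c,\theta}(z)$ by $3/n$ at both ends.

Counting positive offsets in the larger intervals and negative offsets in the smaller ones bounds $F(x)$ from above. The opposite choice bounds it from below. Each bound depends only on $z$, is a sum of $O(M)$ independent variables within $1$ of their means, and has mean $LG(x)+O(LM/n)$.

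By Hoeffding's inequality, each bound deviates from its mean by more than $L/16$ with probability at most $n^{-5}$, if $C_0$ is large. A union bound and (8) give an outcome in which $y(x)F(x)>0$ for every data point. Fix this outcome and discard the empty lenses. The remaining lenses satisfy $|s-\theta\cdot c|\le\ell+1$, so their number is polynomial in $n$.

**STEP 3. Merging the lenses.** Let $\theta^\perp$ be a unit vector orthogonal to $\theta$. Associate with $\Lambda(c,\theta,s)$ the rectangle
$$\{p:|s-\theta\cdot p-n|\le1,\ |\theta^\perp\cdot(p-c)|\le\ell\}.$$
It has area $4\ell$ and lies in the disc of radius $4n$. By random sampling and a union bound, some set $W$ of $O(n^{3/2}\log n)$ points meets all these rectangles. Assign each lens to a point of $W$ in its rectangle.

If $\Lambda(c,\theta,s)$ is assigned to $p$, then $|c-p-n\theta|\le2\ell$. Each point of the lens has the form
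$$z=p+(n+a)\theta+a'\theta^\perp,\qquad|a|\le2,\quad|a'|\le2\ell .$$
Let $\Lambda(c',\theta',s')$ also be assigned to $p$, and put $u=\ell|\theta-\theta'|$. Using $n(1-\theta\cdot\theta')=u^2/2$ and $|\theta'\cdot\theta^\perp|\le u/\ell$, we obtain
$$\theta'\cdot z-s'\le3+2u-\frac{u^2}2 .$$
Moreover, $|z-c'|\le3\ell+u\ell+2\ell$, so $b_{c'}(z)\ge-4-u$. For $u\ge8$, these inequalities imply
$$\theta'\cdot z\le s'+\min\{0,b_{c'}(z)\}\qquad\text{for all }z\in\Lambda(c,\theta,s).\tag{9}$$

Consider a family of lenses $\Lambda(c_i,\theta_i,s_i)$ assigned to the same point, with directions at least $8/\ell$ apart. Since each $b_c$ is concave, the sets
$$P=\bigcap_i\{z:\theta_i\cdot z\le s_i+b_{c_i}(z)\},\qquad Q=P\cap\bigcap_i\{z:\theta_i\cdot z\le s_i\}$$
are convex. Every point of $P\setminus Q$ lies in one of the lenses. Conversely, (9) shows that the lenses are disjoint and lie in $P\setminus Q$. Their indicators thus sum to $\mathbb 1_P-\mathbb 1_Q$.

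For fixed $p$ and $\theta$, there are $O(1)$ possible centers, and $s$ lies in an interval of length $2$. So $O(L)$ lenses with direction $\theta$ are assigned to $p$. Only $O(1)$ directions of $\Theta$ lie within $8/\ell$ of $\theta$. Greedy coloring therefore splits the lenses of each sign assigned to $p$ into $O(L)$ families as above.

It follows that $F$ is a signed sum of
$$O(L\cdot\#W)=O(n^{7/4}\log^{3/2}n)$$
indicators of convex sets. Since $F$ is integer-valued and $yF>0$ on the data, this gives the required cover. $\square$

## C. Additional Propositions and Lemmas

**Lemma C.1.** *Let $U\subset\mathbb R^d$ be a cube of side $a$, and let $C$ be a nonempty compact convex set. The points of $U$ within distance $r$ of $\partial C$ have volume at most $4da^{d-1}r$.*

*Proof.* Let $\delta$ be the signed distance to $\partial C$, negative in the interior of $C$. It is convex, and $|\nabla\delta|=1$ almost everywhere. For $s>\min\delta$, the set $U\cap\{\delta=s\}$ lies in the boundary of the convex set $U\cap\{\delta\le s\}$. Its area is therefore at most the surface area $2da^{d-1}$ of $U$. The coarea formula over $-r\le s\le r$ completes the proof. $\square$

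**Proposition C.2** (Bronshtein, 1976). *For $d\ge2$ and $0<\varepsilon\le1$, the nonempty compact convex subsets of $[0,1]^d$ have an $\varepsilon$-net in the Hausdorff metric with at most $\exp(O(\varepsilon^{-(d-1)/2}))$ elements.*

**Proposition C.3** (Massart's lemma, the contraction lemma and McDiarmid's inequality; see Shalev-Shwartz and Ben-David, 2014, Chapter 26). *Let $\sigma$ be uniform on $\{\pm1\}^N$, and let $V\subset\mathbb R^N$ be finite and nonempty.*

(a) $\mathbb E\max_{v\in V}|\sigma\cdot v|\le\sqrt{2\log(2\#V)}\,\max_{v\in V}\|v\|_2$.

(b) *If each $\phi_z:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then* $\mathbb E\max_{v\in V}\sum_z\sigma_z\phi_z(v_z)\le\mathbb E\max_{v\in V}\sigma\cdot v$.

(c) *If changing one sign changes $Z(\sigma)$ by at most $2$, then $\mathbb P(Z\ge\mathbb EZ+t)\le e^{-t^2/(2N)}$ for all $t>0$.*
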